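# A SHORT PROOF OF MATSUMOTO'S ALGEBRAIC CRITERION FOR STRONG STABILITY OF STATIONARY SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Matsumoto's criterion for strong stability in programs with $C^2$ data, finitely many equality constraints and one closed convex constraint. Under a linear independence condition and the regular boundary condition, we show that strong stability is equivalent to one lower Lipschitz inequality for the unperturbed stationarity map. If the inequality fails, an explicit quadratic change of the Lagrangian creates two stationary solutions. If it holds, one degree computation gives both the solvability of the perturbed programs and a common sign for the Jacobian determinants. Matsumoto's infiltrative orientation condition is needed, as in his theorem, only to pass from strong stability to nonsingularity of the whole generalized Jacobian.

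**Keywords:** Nonlinear programming, strong stability, generalized Jacobian, normal map, Brouwer degree

## 1. Introduction

Kojima [9] called a stationary solution strongly stable if it persists, stays locally unique and moves continuously under $C^2$-small changes of the data. He characterized this property by first and second derivatives for programs with finitely many equalities and inequalities. Matsumoto [13] studied the programs

$$
\mathbf{Pro}(f,h)\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in K,\quad h_i(x)=0\quad(i=1,\dots,\ell),
$$

where $K\subset\mathbf R^n$ is closed and convex and $f,h_i\in C^2(\mathbf R^n)$. Stationarity for these programs is an equation $\psi=0$ with $\psi$ locally Lipschitz. The main result of [13], Theorem 4.9, assumes a linear independence constraint qualification (LICQ) and a regular boundary condition. It gives four equivalent forms of nonsingularity of the generalized Jacobian of $\psi$ and shows that they imply strong stability. It also gives the converse under an infiltrative orientation condition.

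The proof in [13] is the only one we know in this generality. It characterizes strong stability by injectivity of all nearby maps $\psi$, referring to [11, 12] for the arguments. Necessity is then obtained from invariance of domain, degree theory and two perturbation arguments that change the sign of a determinant. Sufficiency is taken from the implicit function theorem of Jongen, Klatte and Tammer [6].

We prove all three parts of the theorem through the inequality

$$\|\psi(z)-\psi(z')\|\ge c\|z-z'\|$$

for the unperturbed map. We use no result of [11, 12, 13], no inverse or implicit function theorem, and no invariance of domain. Apart from calculus and linear algebra, the tools are the standard Facts 2.1–2.3 on projections, generalized Jacobians and degree, all three of which are also tools of the original proof.

Several ingredients have earlier sources.

- The closest work in method is that of Klatte and Kummer [7, 8]. For classical programs they relate strong stability to Lipschitz invertibility, and they use quadratic perturbations to destroy uniqueness.
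- The map $\psi$ is a normal map in the sense of Robinson [16]. The inequality above underlies the inverse function theorems of Clarke [2] and Kummer [10].
- The use of degree goes back to Kojima [9]. Constancy of the determinantal sign appears in the work of Gowda [5] and of Pang, Sun and Sun [15] on semismooth homeomorphisms.
- Formula (4.1) is the symmetric rank-two secant update of Powell and Dennis; see [3]. Lemma 3.2 ends with the classical inertia count for bordered matrices; see [1].

Our contribution is to combine these into a direct argument for a general set $K$ satisfying the regular boundary condition. Two observations make this possible. First, that condition and LICQ force any failure of the inequality to involve well separated points of $K$. Second, the secant update can then be chosen so that it turns a Lagrangian into another Lagrangian.

In section 2,

- we list the standard facts, the definitions and the three conditions.

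In section 3,

- we compute the generalized Jacobian of $\psi$ and the signs of its eigenvalues, and
- we describe what happens when the inequality fails.

In section 4,

- we show that the inequality is equivalent to strong stability under LICQ and the regular boundary condition, and
- we deduce Matsumoto's theorem.

## 2. Preliminaries

Vectors are columns and $N=n+\ell$. We use the following notation.

$$
\begin{array}{rcl}
B_r(z)&:&\text{the closed Euclidean ball with center } z \text{ and radius } r,\\
\sigma(y)&:&\text{the normal cone of } K \text{ at } y\in K,\\
\mathbf R\sigma(y)&:&\text{the linear span of }\sigma(y),\\
x^+=\rho^+(x)&:&\text{the point of } K \text{ nearest to } x,\\
x^-&=&x-x^+,\\
Type(A)&=&(posi(A),zero(A),nega(A)).
\end{array}
$$

Here $Type(A)$ counts, with algebraic multiplicity, the positive, zero and negative eigenvalues of a matrix whose eigenvalues are real.

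**Fact 2.1** *The map $\rho^+$ is Lipschitz with constant $1$. For $y\in K$, we have $(y+v)^+=y$ if and only if $v\in\sigma(y)$. The graph of $\sigma$ is closed.*

A locally Lipschitz map $F$ is differentiable almost everywhere by Rademacher's theorem. Its *generalized Jacobian* $\partial F(z)$ is the convex hull of all limits of Jacobians $DF(z_k)$ with $z_k\to z$.

**Fact 2.2** ([2, Section 2.6], [4]) *Let $F$ be locally Lipschitz.*

*(i) The set $\partial F(z)$ is nonempty, compact and convex, and is upper semicontinuous in $z$. It is unchanged if the points $z_k$ are required to avoid a given null set.*

*(ii) $F(z)-F(z')=G(z-z')$ for some $G$ in the convex hull of $\bigcup_{\zeta\in[z,z']}\partial F(\zeta)$.*

**Fact 2.3** (Brouwer degree; [14, Chapter 6]) *Every continuous map from the unit sphere of $\mathbf R^N$ to $\mathbf R^N\setminus\{0\}$ has an integer degree, which is invariant under homotopies through such maps. A nonsingular linear map $A$ has degree $\operatorname{sgn}\det A$. If the degree is nonzero, every continuous extension to the unit ball has a zero.*

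For $z=(x,\lambda)\in\mathbf R^n\times\mathbf R^\ell$ put $\Pi z=(x^+,\lambda)$ and $L(z;f,h)=f(x)+\langle\lambda,h(x)\rangle$. The map $\Pi$ is Lipschitz with constant $1$. Define

$$
\psi(z;f,h)=\nabla L(\Pi z;f,h)+z-\Pi z=
\begin{pmatrix}\nabla f(x^+)+Dh(x^+)^T\lambda+x^-\\ h(x^+)\end{pmatrix}.\tag{2.1}
$$

**Definition 2.4** A *stationary solution* of $\mathbf{Pro}(f,h)$ is a feasible point $y$ with $-\nabla f(y)\in\operatorname{range}Dh(y)^T+\sigma(y)$. A *stationary point* is a zero of $\psi(\cdot;f,h)$.

By Fact 2.1, the stationary solutions are exactly the points $x^+$ obtained from stationary points $(x,\lambda)$.

For $U\subset\mathbf R^n$, let $\|(f,h)\|_U$ be the supremum over $U$ of the norms of $f,h_1,\dots,h_\ell$ and of their first and second derivatives.

**Definition 2.5** A stationary solution $\bar y$ of $\mathbf{Pro}(\bar f,\bar h)$ is *strongly stable* if there is a ball $U=B_\delta(\bar y)$ with the following property. Whenever $\eta=\|(f,h)-(\bar f,\bar h)\|_U$ is small enough, $\mathbf{Pro}(f,h)$ has exactly one stationary solution in $U$, and this solution tends to $\bar y$ as $\eta\to0$.

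From now on we fix a stationary point $\bar z=(\bar x,\bar\lambda)$ of $\mathbf{Pro}(\bar f,\bar h)$. We write $\bar y=\bar x^+$, $\bar L=L(\cdot;\bar f,\bar h)$, $\bar\psi=\psi(\cdot;\bar f,\bar h)$ and

$$
H=\nabla_x^2\bar L(\bar y,\bar\lambda),\qquad J=D\bar h(\bar y),\qquad
M=\nabla^2\bar L(\Pi\bar z)=\begin{pmatrix}H&J^T\\ J&O\end{pmatrix}.
$$

The three conditions of [13] are as follows. The first is imposed there at all points, but we need it only at $\bar y$.

**Condition 2.6** (LICQ) The rows of $J$ are linearly independent and $\operatorname{range}J^T\cap\mathbf R\sigma(\bar y)=\{0\}$. Equivalently, $J^T\mu\in\mathbf R\sigma(\bar y)$ only for $\mu=0$.

**Condition 2.7** (Regular boundary) $\ker C\subset\mathbf R\sigma(\bar y)$ for every $C\in\partial\rho^+(\bar x)$.

**Condition 2.8** (Infiltrative orientation) If the determinants of all extreme points of $\partial\bar\psi(\bar z)$ have the same nonzero sign, then the determinants of all its elements have that sign.

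Conditions 2.6 and 2.7 together give

$$
CJ^T\mu=0\ \Longrightarrow\ \mu=0\qquad\text{for every }C\in\partial\rho^+(\bar x).\tag{2.2}
$$

The property on which the proof turns is the following.

**(E)** *There are $c>0$ and an open ball $W$ centered at $\bar z$ such that $\|\bar\psi(z)-\bar\psi(z')\|\ge c\|z-z'\|$ for all $z,z'\in W$.*

## 3. Properties of the Generalized Jacobian of $\bar\psi$

For $C\in\partial\rho^+(\bar x)$ put $P=\operatorname{diag}(C,I_\ell)$ and

$$
A(C)=I+(M-I)P=\begin{pmatrix}HC+I-C&J^T\\ JC&O\end{pmatrix}.
$$

**Lemma 3.1** *Every $C\in\partial\rho^+(\bar x)$ is symmetric positive semidefinite, and $\partial\bar\psi(\bar z)=\{A(C):C\in\partial\rho^+(\bar x)\}$.*

*Proof.* The function $\varphi(x)=\max_{y\in K}(\langle x,y\rangle-\frac12\|y\|^2)$ is convex, and the maximum is attained at $x^+$. Hence

$$\langle x^+,u\rangle\le\varphi(x+u)-\varphi(x)\le\langle(x+u)^+,u\rangle,$$

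so $\nabla\varphi=\rho^+$. Wherever $D\rho^+$ exists, it is therefore the second derivative of a convex function, and is symmetric positive semidefinite. Limits and convex combinations keep this property.

If $\rho^+$ is differentiable at $x$, then at $z=(x,\lambda)$ we have

$$D\bar\psi(z)=I+(\nabla^2\bar L(\Pi z)-I)\operatorname{diag}(D\rho^+(x),I_\ell).$$

The remaining points $z$ form a null set, which may be ignored by Fact 2.2(i). Now let $z\to\bar z$ and take convex hulls, noting that $D\rho^+$ is bounded and that $A(C)$ is affine in $C$. □

Let $C^\dagger$ be the inverse of $C$ on its range, and put

$$
T=H+C^\dagger-I\quad\text{on }\operatorname{range}C,\qquad W_1=\operatorname{range}C\cap\ker J.
$$

Let $T_{11}(C)$ be the symmetric matrix of the quadratic form $\langle w,Tw\rangle$ on $W_1$ in an orthonormal basis. Its determinant is $1$ if $W_1=\{0\}$. This is the matrix $T_{11}$ of [13], where it is indexed by the pair $(C_+,C_-)=(C,I-C)$ and $C^\dagger-I$ is written $C_{-+}C_{++}^{-1}$.

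**Lemma 3.2** *Under Conditions 2.6 and 2.7, for every $C\in\partial\rho^+(\bar x)$ the eigenvalues of $A(C)$ are real, and*

$$zero(A(C))=zero(T_{11}(C)),\qquad nega(A(C))=nega(T_{11}(C))+\ell.$$

*Proof.* Since $XY$ and $YX$ have the same characteristic polynomial, $A(C)$ has the same eigenvalues as the symmetric matrix $I+P^{1/2}(M-I)P^{1/2}$. The quadratic form of this matrix at $(u,\mu)$ is

$$\|u_0\|^2+\langle w,Tw\rangle+2\langle\mu,Jw\rangle,$$

where $w=C^{1/2}u$ and $u_0$ is the orthogonal projection of $u$ on $\ker C$.

Write $w=w_1+w_2$ according to the orthogonal decomposition $\operatorname{range}C=W_1\oplus W_2$. By (2.2), $JC$ has rank $\ell$, so $w_2\mapsto\xi=Jw_2$ is an isomorphism of $W_2$ onto $\mathbf R^\ell$. Hence

$$\langle w,Tw\rangle-\langle w_1,Tw_1\rangle=\langle w_2,T(2w_1+w_2)\rangle=\langle\xi,Gw\rangle$$

for some linear map $G$. Put $\nu=2\mu+Gw$. In the linear coordinates $(u_0,w_1,\xi,\nu)$ the form becomes

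$$\|u_0\|^2+\langle w_1,Tw_1\rangle+\langle\xi,\nu\rangle.$$

The last term has type $(\ell,0,\ell)$, and Sylvester's law of inertia gives the result. □

**Lemma 3.3** *Suppose that Conditions 2.6 and 2.7 hold and that (E) fails. Then*

*(i) $\partial\bar\psi(\bar z)$ contains a singular matrix;*

*(ii) there are $z_k=(x_k,\lambda_k)\to\bar z$ and $z_k'=(x_k',\lambda_k')\to\bar z$, with $t_k=\|z_k-z_k'\|>0$, such that $(\bar\psi(z_k)-\bar\psi(z_k'))/t_k\to0$ while $(x_k^+-(x_k')^+)/t_k$ has a nonzero limit.*

*Proof.* Since (E) fails, there are $z_k\ne z_k'$ tending to $\bar z$ with $\bar\psi(z_k)-\bar\psi(z_k')=o(t_k)$. Passing to a subsequence, we may assume that $(z_k-z_k')/t_k$ tends to a unit vector $(u,\mu)$. By Fact 2.2, we may also assume that

$$x_k^+-(x_k')^+=C_k(x_k-x_k')\quad\text{with}\quad C_k\to C\in\partial\rho^+(\bar x).$$

Thus $(\Pi z_k-\Pi z_k')/t_k\to(Cu,\mu)$. Since $\nabla\bar L$ is $C^1$, (2.1) gives

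$$
0=\lim_{k\to\infty}\frac{\bar\psi(z_k)-\bar\psi(z_k')}{t_k}=A(C)\begin{pmatrix}u\\ \mu\end{pmatrix}.
$$

With Lemma 3.1 this proves (i).

If $Cu=0$, the first block row reads $u+J^T\mu=0$. Then $CJ^T\mu=0$, so $\mu=0$ by (2.2), and hence $u=0$. This is impossible for a unit vector. So $Cu\ne0$, which proves (ii). □

## 4. The Algebraic Criterion for Strong Stability

The degree enters only through the next lemma.

**Lemma 4.1** *Suppose that (E) holds.*

*(i) There is $s\in\{1,-1\}$ such that $s\det D\bar\psi(z)\ge c^N$ at every $z\in W$ where $\bar\psi$ is differentiable.*

*(ii) If $B_r(\bar z)\subset W$ and $g:B_r(\bar z)\to\mathbf R^N$ is continuous with $\|g\|<cr$ everywhere, then $\bar\psi+g$ has a zero in $B_r(\bar z)$.*

*Proof.* For $r>0$ and $B_r(z)\subset W$, consider on the unit sphere the map

$$F_{z,r}(w)=\frac{\bar\psi(z+rw)-\bar\psi(z)}{r}.$$

By (E), $\|F_{z,r}\|\ge c$. The admissible pairs $(z,r)$ form a convex set, so all these maps have the same degree $s$.

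If $\bar\psi$ is differentiable at $z$, then $F_{z,r}\to D\bar\psi(z)$ uniformly as $r\to0$. Hence all singular values of $D\bar\psi(z)$ are at least $c$, and $\operatorname{sgn}\det D\bar\psi(z)=s$. Such points $z$ exist, so $s=\pm1$ and (i) follows.

For (ii), the maps $w\mapsto F_{\bar z,r}(w)+\tau g(\bar z+rw)/r$, $0\le\tau\le1$, do not vanish on the sphere. The map for $\tau=1$ therefore has degree $s\ne0$. Since $\bar\psi(\bar z)=0$, this map is $(\bar\psi+g)(\bar z+rw)/r$, and Fact 2.3 gives the zero. □

**Proposition 4.2** *Under Conditions 2.6 and 2.7, $\bar y$ is strongly stable if and only if (E) holds.*

*Proof.* **Necessity.** Suppose that (E) fails, and take the sequences of Lemma 3.3(ii). For large $k$ put

$$
p_k=\Pi z_k-\Pi z_k',\qquad q_k=\bar\psi(z_k)-\bar\psi(z_k'),\qquad
e_k=\left(\frac{x_k^+-(x_k')^+}{\|x_k^+-(x_k')^+\|^2},\ 0\right)\in\mathbf R^n\times\mathbf R^\ell.
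$$

Then $\langle e_k,p_k\rangle=1$, $\|p_k\|\le t_k$, $\|q_k\|=o(t_k)$ and $\|e_k\|=O(1/t_k)$. So the symmetric matrices

$$
Q_k=q_ke_k^T+e_kq_k^T-\langle q_k,p_k\rangle e_ke_k^T\tag{4.1}
$$

satisfy $Q_kp_k=q_k$ and $Q_k\to0$. Their lower right $\ell\times\ell$ block is zero. Therefore

$$
L_k(z)=\bar L(z)-\langle\bar\psi(z_k'),z\rangle-\tfrac12\langle z-\Pi z_k',\,Q_k(z-\Pi z_k')\rangle
$$

is affine in $\lambda$. In other words, it is the Lagrangian of a program $\mathbf{Pro}(f_k,h_k)$.

The differences $f_k-\bar f$ and $h_k-\bar h$ are polynomials of degree at most two whose coefficients tend to zero. Hence $\|(f_k,h_k)-(\bar f,\bar h)\|_U\to0$ for every ball $U$. By (2.1),

$$
\psi(z;f_k,h_k)=\bar\psi(z)-\bar\psi(z_k')-Q_k(\Pi z-\Pi z_k'),
$$

and this vanishes at both $z_k'$ and $z_k$. Thus $\mathbf{Pro}(f_k,h_k)$ has two distinct stationary solutions $x_k^+$ and $(x_k')^+$, both tending to $\bar y$. So $\bar y$ is not strongly stable.

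**Sufficiency.** Assume (E). For $\delta>0$ write $U=B_\delta(\bar y)$ and $\eta=\|(f,h)-(\bar f,\bar h)\|_U$. We claim that $\delta$ can be chosen so that $B_\delta(\bar z)\subset W$ and

$$
\text{if }\eta\le\delta,\text{ every stationary point }(x,\lambda)\text{ of }\mathbf{Pro}(f,h)\text{ with }x^+\in U\text{ lies in }W.\tag{4.2}
$$

Otherwise, letting $\delta\to0$, we obtain stationary points $(x_k,\lambda_k)\notin W$ of programs $\mathbf{Pro}(f_k,h_k)$ with

$$x_k^+\to\bar y,\qquad\nabla f_k(x_k^+)\to\nabla\bar f(\bar y),\qquad Dh_k(x_k^+)\to J.$$

Along a subsequence, the vectors $(1,\lambda_k,x_k^-)$ divided by their norms tend to a unit vector $(\alpha,\mu,v)$. It satisfies $v\in\sigma(\bar y)$ and $\alpha\nabla\bar f(\bar y)+J^T\mu+v=0$. Since $\nabla\bar f(\bar y)=-J^T\bar\lambda-\bar x^-$, we get

$$J^T(\mu-\alpha\bar\lambda)=\alpha\bar x^--v\in\mathbf R\sigma(\bar y).$$

Condition 2.6 yields $(\alpha,\mu,v)=\alpha(1,\bar\lambda,\bar x^-)$. Thus $\alpha\ne0$ and $(\lambda_k,x_k^-)\to(\bar\lambda,\bar x^-)$. Hence $(x_k,\lambda_k)\to\bar z$, a contradiction. This proves the claim.

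Fix such a $\delta$. Put $Z=\{(x,\lambda)\in W:x^+\in U\}$, which contains $B_\delta(\bar z)$, and

$$g=\psi(\cdot;f,h)-\bar\psi=\nabla L(\cdot;f-\bar f,h-\bar h)\circ\Pi.$$

The set $\Pi(Z)$ lies in the convex set $U\times\Lambda$ for some ball $\Lambda\subset\mathbf R^\ell$. On $U\times\Lambda$, the gradient and Hessian of $L(\cdot;f-\bar f,h-\bar h)$ have norm at most $\kappa\eta$, with $\kappa$ independent of $(f,h)$. So on $Z$ the map $g$ is bounded by $\kappa\eta$ and is Lipschitz with constant $\kappa\eta$.

If $\eta\le\delta$ and $\kappa\eta<c$, then $\bar\psi+g$ is injective on $Z$ by (E). By (4.2), $\mathbf{Pro}(f,h)$ then has at most one stationary solution in $U$.

If $0<r\le\delta$ and $\kappa\eta<cr$, Lemma 4.1(ii) gives a stationary point in $B_r(\bar z)$, and hence a stationary solution in $B_r(\bar y)$. Taking $r=\delta$ gives existence, and taking $r$ arbitrarily small gives continuity. □

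We can now prove Theorem 4.9 of [13].

**Theorem 4.3** (Matsumoto) *Let $\bar z=(\bar x,\bar\lambda)$ be a stationary point of $\mathbf{Pro}(\bar f,\bar h)$ at which Conditions 2.6 and 2.7 hold.*

*(1) The following are equivalent.*

- *(i) Every $A\in\partial\bar\psi(\bar z)$ is nonsingular.*
- *(ii) $\operatorname{sgn}\det A$ takes a single nonzero value on $\partial\bar\psi(\bar z)$.*
- *(iii) $Type(A)$ takes a single value on $\partial\bar\psi(\bar z)$, with $zero(A)=0$.*
- *(iv) $\operatorname{sgn}\det T_{11}(C)$ takes a single nonzero value on $\partial\rho^+(\bar x)$.*

*(2) Each of them implies*

- *(v) $\bar x^+$ is a strongly stable stationary solution of $\mathbf{Pro}(\bar f,\bar h)$.*

*(3) If Condition 2.8 also holds, then (i)–(v) are equivalent.*

*Proof.* (1): The set $\partial\bar\psi(\bar z)$ is convex, and its elements have real eigenvalues by Lemmas 3.1 and 3.2. Under (i), no eigenvalue passes through zero along a segment in this set, so (iii) holds. The implications (iii)⇒(ii)⇒(i) are immediate. Lemma 3.2 also gives $\operatorname{sgn}\det A(C)=(-1)^\ell\operatorname{sgn}\det T_{11}(C)$, so (ii) is equivalent to (iv).

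(2): Statement (i) implies (E) by Lemma 3.3(i), and (E) implies (v) by Proposition 4.2.

(3): Statement (v) implies (E) by Proposition 4.2. An extreme point of the convex hull of a set belongs to that set. So every extreme point $A$ of $\partial\bar\psi(\bar z)$ is a limit of Jacobians $D\bar\psi(z_k)$ with $z_k\to\bar z$. By Lemma 4.1(i), $s\det A\ge c^N>0$, with $s$ independent of $A$. Condition 2.8 now gives (ii). □

**Remark 4.4** Under Conditions 2.6 and 2.7 and any of (i)–(iv), Lemma 3.2 shows that $nega(T_{11}(C))=nega(A(C))-\ell$ does not depend on $C$. This number is the stationary index of [13, Definition 4.10].

## 5. Conclusions

Under LICQ and the regular boundary condition, strong stability is equivalent to the inequality (E), and Matsumoto's criterion follows from this equivalence and an inertia count. The explicit perturbation (4.1) replaces both the injectivity characterization and the sign-changing perturbations of the original proof. Lemma 4.1 supplies the common orientation and also the existence of perturbed solutions, so no implicit function theorem is needed. The infiltrative orientation condition is used once, in the last step of the proof.
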